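\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\stm}[2]{\medskip\noindent\textbf{#1:} \emph{#2}\medskip}

\begin{document}
\title{Stack entropy coders for rare symbols:\\ a binary counter that beats tabled ANS,\\ and a matching lower bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a memoryless source with one symbol of probability $1-p$, where $p$ is small. We ask how close to the entropy an $N$-state automaton can get if, as in asymmetric numeral systems (ANS), its decoder undoes the encoding steps in reverse order without looking ahead. For tabled ANS with binary output we show that every symbol distribution loses at least order $1/(pN^2)$ bits/symbol when $1/(2p)\le N\le c/p^2$, for a constant $c>0$.

This is far from optimal. Fix $\gamma>0$. For small $p$ and $\frac12\le pN\le(\frac12-\gamma)\ln\frac1p$, the least loss in the whole class is $p\,e^{-4pN}$ bits/symbol, up to factors depending only on $\gamma$. This holds for every finite alphabet and every division of $p$ among the rare symbols, and in this generality the upper limit $\frac12\ln\frac1p$ cannot be raised by a constant factor. The automaton attaining the bound is a binary counter. The lower bound shows that every accurate automaton in the class has to spell out binary expansions with its states.
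\end{abstract}

\section{Introduction}
A symbol of probability $1-p\approx1$ carries only about $p/\ln2$ bits. An automaton which writes whole bits has to count about $\ln(2)/p$ such symbols before it has a bit to write, so its natural size is of order $1/p$. At this size simple coders are already good. Golomb's run-length code \cite{gol} loses about $0.03$ bits per run as $p\to0$ \cite{gvv,zp}. Duda \cite[Section 4.3]{duda} obtains a similar coder with about $0.5/p$ states as a special case of tabled asymmetric numeral systems (tANS). We determine the price of doing better.

Let $\Delta H$ be the expected number of bits per symbol minus the entropy. For binary ANS with $N$ states, Duda estimates $\Delta H$ by a multiple of $N^{-2}\sum_s1/p_s$, which here is about $1/(pN^2)$. He closes his article by asking whether ANS is optimal among entropy coding automata with few states.

Later work has mostly concerned tANS itself. Yokoo and Dub\'e \cite{yd} studied its asymptotic optimality. Kosolobov \cite{kos} bounded its worst-case loss by $O(n/N)$ for $n$ symbols whose frequencies match the table, and showed that this is tight when $n$ is comparable to $N$. Steiner, De Vita and Bezati \cite{svb} found tables of optimal discrepancy; their bound on the Kullback--Leibler distance again has the form $N^{-2}\sum_s1/p_s$. The closest work is by Yamamoto and Iwata \cite{yi}. They introduced the class of all automata whose steps can be undone in reverse order by reading a prefix code, under the name \emph{asymmetric encoding-decoding schemes}. We call them \emph{stack coders} for short. They proved that the best loss for a fixed source is $O(1/N)$, and gave a run-length family (Type I) for sources with a dominant symbol. We know of no earlier bound for this class that decays exponentially in $pN$.

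Throughout, the source is memoryless on a finite alphabet. Symbol $0$ has probability $1-p$, and the other symbols are called \emph{rare}. Write $\Delta H^*(N)$ for the least loss of a stack coder with at most $N$ states. No constant below depends on the alphabet or on how $p$ is divided among the rare symbols.

\stm{Theorem 1}{For every $\gamma\in(0,\frac12)$ there are $p_\gamma,C_\gamma>0$ such that, if $p\le p_\gamma$ and $\frac12\le pN\le(\frac12-\gamma)\ln\frac1p$, then
$$c\,p\,e^{-4pN}\le\Delta H^*(N)\le C_\gamma\,p\,e^{-4pN},$$
where $c>0$ is absolute. The upper bound fails for some sources if $\frac12-\gamma$ is replaced by $\frac12+\gamma$.}

\stm{Theorem 2}{There is an absolute $c>0$ such that, if $p\le\frac12$ and $1/(2p)\le N\le c/p^2$, every $N$-state tANS with binary output has $\Delta H\ge c/(pN^2)$, whatever its symbol counts and symbol distribution.}

So for binary sources in this range, no tuning of tANS improves the order of Duda's estimate, while other stack coders do much better. The table gives the number of states needed to lose at most $\varepsilon$ bits per rare symbol, that is, to get $\Delta H\le\varepsilon p$. It is valid for fixed $\gamma>0$, small $p$ and $p^{2-\gamma}\le\varepsilon\le2^{-10}$.

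\begin{center}
\begin{tabular}{l|c|c}
 & number of states & Section\\ \hline
counter automaton & $\le(\ln(1/\varepsilon)+O_\gamma(1))/(4p)$ & \ref{counter}\\
every stack coder & $\ge(\ln(1/\varepsilon)-O(1))/(4p)$ & \ref{lower}\\
every tANS & $\ge c/(p\sqrt\varepsilon)$ & \ref{limits}
\end{tabular}
\end{center}

Informally, the constant 4 arises as follows ($\lg\equiv\log_2$). The fractional bit held by the coder goes around a circle in $\ln(2)/p$ steps. Rounding it to one of $L$ values after each rare symbol costs $\varepsilon\approx L^{-2}$. To do this, tANS keeps about $L$ states of similar probability at every point of the circle. But two equally probable states can be merged at no cost by writing one bit. After all such merges, the states at one point correspond to the ones of a number with $\lg L$ binary digits, and on average half of the digits are ones. This leaves $\frac{\ln2}{p}\cdot\frac12\lg L\approx\frac1{4p}\ln\frac1\varepsilon$ states.

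Splitting equally probable possibilities according to a binary expansion is the idea of Elias's extraction of unbiased bits \cite{elias}. Building an automaton from weights that satisfy a Kraft-type inequality is familiar from constrained coding \cite{ach}.

\section{Basic concepts}
The letters $c,C$ and the $O(\cdot)$ notation stand for positive constants which may change between lines. They are absolute, except that in Section \ref{counter} they may depend on $\gamma$. All probabilities $p_s$ are positive, and $p\le\frac12$. We use the inequalities of Kraft and Pinsker and the log-sum inequality \cite{ct}.

\subsection{Stack coders}
There is a finite set of states $I$. Encoding symbol $s$ in state $x$ leads to a state denoted $xs$ and pushes a word of $k(x,s)\ge0$ bits. We call $(x,s)$ an \emph{edge}. For each state $x'$, the words on the edges ending in $x'$ must be distinct and form a prefix code, in the order in which the decoder reads bits. The decoder in state $x'$ then pops one word and recovers $(x,s)$. Such words exist exactly when
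\be \kappa(x'):=\sum_{(x,s):\,xs=x'}2^{-k(x,s)}\le1\qquad\text{for all }x'.\label{kraft}\ee
The stream versions of ANS with binary output are stack coders.

For a stationary distribution $\pi$ of the state, the loss is
$$\Delta H=\sum_{x,s}\pi(x)p_s\,k(x,s)-\sum_sp_s\lg(1/p_s).$$
If there are several stationary distributions we take the best one. It can be chosen with support on a closed irreducible set of states.

\subsection{Loss in terms of weights}
Take any positive probability vector $w$ on $I$, and define the inaccuracy of an edge and the cost of a state by
$$d(x,s)=\ln\frac{2^{-k(x,s)}w(xs)}{p_s\,w(x)},\qquad D(x)=-\sum_sp_s\,d(x,s).$$
Under $\pi$ the terms $\ln w(xs)$ and $\ln w(x)$ have the same mean, so
\be \ln2\cdot\Delta H=\sum_x\pi(x)D(x).\label{loss}\ee
Put $\varphi(d)=e^d-1-d\ge0$. Since $\sum_{x,s}w(x)p_se^{d(x,s)}=\sum_xw(x)\kappa(x)$, we also have
\be \sum_xw(x)D(x)=\sum_{x,s}w(x)p_s\,\varphi(d(x,s))+\sum_xw(x)(1-\kappa(x)).\label{split}\ee
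Thus small inaccuracies are paid for quadratically, and unused code space linearly.

\subsection{Packing powers of two}
Suppose we have finitely many \emph{boxes}, whose sizes are distinct powers of two with sum $V$, and finitely many \emph{pieces}, whose sizes are powers of two with sum at most $V$. Negative exponents are allowed. Lay the boxes along $[0,V)$ in decreasing order, and lay the pieces from $0$ in nonincreasing order. Each starts at a multiple of its own length, so each is a dyadic interval. The boxes are the maximal dyadic intervals inside $[0,V)$, so each piece lies in one box.

\stm{Packing rule}{Under these assumptions the pieces can be put into the boxes with no box overfilled.}

Our boxes will be states and our pieces will be edges. A piece of size $\sigma$ in a box of size $v$ is given $k=\lg(v/\sigma)$ bits. Then $\kappa$ is the filled fraction of the box, and (\ref{kraft}) holds.

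\section{The counter automaton}\label{counter}
Fix $\gamma\in(0,\frac12)$ and let $p$ be small enough in terms of $\gamma$. Let $L=2^K$ satisfy $L_0\le L\le p^{\gamma-1}$, where $L_0$ is a large absolute constant. We build a stack coder with at most $\ln(L)/(2p)+O(1/p)$ states and loss $O(p/L^2)$.

\subsection{States and transitions}
Set
$$M=\lceil\ln(2)/p\rceil,\quad\theta=\ln(2)/M,\quad g=\lfloor\tfrac\gamma2\lg\tfrac1p\rfloor,\quad h=\lceil8/\gamma\rceil,$$
$$a_u=L2^{-gu}\quad(u=0,\dots,h),\qquad B=a_0+\dots+a_h.$$
For small $p$ we have $g\ge2$ and $gh\ge2\lg(1/p)$. Hence
\be \theta=p+O(p^2),\qquad L\le B\le\tfrac43L,\qquad a_h\le Lp^2,\qquad2^gLp\le p^{\gamma/2}.\label{par}\ee
Let $Y=\lfloor B\rfloor$. Define levels $b_y=B+y$ for $0\le y<Y$, and $b_Y=2B$.

The states are arranged in \emph{columns} $j=0,\dots,M-1$. Column $j$ has the counter value
$$n_j=\min\left(\lfloor B2^{j/M}-B\rfloor,\ Y-1\right).$$
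It contains $h+1$ \emph{permanent} states of sizes $a_0,\dots,a_h$, and a \emph{counter} state of size $2^i$ for every term $2^i$ in the binary expansion of $n_j$. Write $v(x)$ for the size of state $x$. The total size of column $j$ satisfies
\be B2^{j/M}-2<B+n_j\le B2^{j/M}.\label{col}\ee
By column $M$ we mean column $0$ with its sizes doubled.

From one column to the next, $B2^{j/M}$ grows by at most $2B\theta<1$. So the counter goes from $n_0=0$ to $n_{M-1}=Y-1$ in steps of $0$ or $1$. For $1\le y<Y$ let $j(y)$ be the first column with counter value $y$, and let $j(Y)=M$. Then
\be b_y\le B2^{j(y)/M}<b_y+1.\label{jy}\ee

The edge $(x,0)$ is a piece of size $v(x)$. In Section \ref{bins} we give sizes to the rare edges and divide them into \emph{bins} $y=1,\dots,Y$, with bin $y$ of total size at most $b_y-b_{y-1}$. Given the bins, the packing rule defines all transitions:
\begin{itemize}
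\item For $1\le j<M$, the zero edge of each permanent state of column $j-1$ fills the corresponding permanent state of column $j$. The zero edges of the counter states of column $j-1$, together with bin $y$ if $j=j(y)$, are packed into the counter states of column $j$.
\item For $j=M$, the zero edge of the permanent state of size $a_u$ fills half of the box of size $2a_u$. The remaining halves have distinct sizes with sum $B$. The zero edges of the counter states of column $M-1$, together with bin $Y$, are packed into these halves.
\end{itemize}

\noindent\textbf{Example:} While the counter stays at 3, its states of sizes 2 and 1 move along without output. When it becomes 4, they merge into a single state, writing the words $0$ and $10$. The rare edges of bin 4 enter the same state with words beginning with $11$. When the counter becomes 5, this state moves on without output, and bin 5 forms a new state of size 1.

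\subsection{Filling the bins}\label{bins}
By (\ref{split}), the bins must be almost exactly full. The small permanent states are there for this purpose: their rare edges supply small change.

A rare edge $(x,s)$ with $x$ in column $j$ has one \emph{copy} for every $i\in\mathbb Z$, with
$$\text{size}\quad2^iv(x)\qquad\text{and position}\quad t=2^iB2^{j/M}/p_s.$$
We will use exactly one copy of each edge. Order all copies by position, breaking ties by a fixed order of the edges. \emph{Doubling}, meaning $i\to i+1$, doubles sizes and positions and preserves this order.

For a fixed $s$, the positions form a two-sided geometric progression of ratio $e^\theta$. By (\ref{col}), the copies for $s$ at position $t$ have total size between $(1-2/L)p_st$ and $p_st$. Sum the progression and then sum over $s$, using $p\le1/L$. The total size $S(t)$ of all copies with position at most $t$ is then
\be S(t)=t\,(1+O(1/L)),\label{S}\ee
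with an absolute constant. For positions within $[B/2,4B]$ we have two further bounds:
\begin{enumerate}
\item[(a)] A copy of $(x,s)$ has size between $p_sv(x)/4$ and $4p_sv(x)$.
\item[(b)] The copies in a closed interval of length $\xi$ have total size $O(Lp+\xi)$. Indeed, each $s$ has at most $1+2\xi/(B\theta)$ positions there, each contributing at most $4Bp_s$.
\end{enumerate}

Let symbol $1$ be a most probable rare symbol. For $1\le u\le h$, a copy has \emph{type} $u$ if it belongs to an edge $(x,1)$ with $x$ permanent of size $a_u$. There is one copy of type $u$ at each position of the progression for symbol 1. For each $y=0,\dots,Y$, construct a set $\Gamma_y$ of copies with the budget $(1-L^{-2})b_y$:
\begin{enumerate}
\item Take the longest initial segment of all copies whose total size is within the budget.
\item For $u=1,\dots,h$ in turn, add the remaining copies of type $u$ in their order, stopping at the first one that would exceed the budget.
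\end{enumerate}

Let $\tau_y$ be the position of the first copy left out in step 1. By (\ref{S}), $\tau_y=b_y+O(1)$, so $[\tau_y,\tau_y+1]\subset[B/2,4B]$ if $L_0$ is large. By (\ref{par}), the first $16\cdot2^g+1$ remaining copies of each type lie in $[\tau_y,\tau_y+\xi]$, where $\xi=O(2^gLp)=O(p^{\gamma/2})$.

All states have size at most $a_0$. So by (a), less than $4p_1a_0$ of the budget remains after step 1. If less than $4p_1a_{u-1}$ remains before stage $u$, then by (a) this stage adds at most $16\cdot2^g$ copies and leaves less than $4p_1a_u$. In the end the unused budget is less than
\be 4p_1a_h\le4Lp^3\le L^{-2}.\label{unused}\ee

Moreover, $\Gamma_y$ is contained in the initial segment of copies with position at most $\tau_y+\xi$. By (b), this segment exceeds the budget by less than $\frac12$ for small $p$. The next budget is larger by more than $\frac12$, so $\Gamma_y\subset\Gamma_{y+1}$.

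The procedure commutes with doubling and $b_Y=2b_0$, so $\Gamma_Y$ is $\Gamma_0$ doubled. The indices $i$ of the copies of any one edge in $\Gamma_0$ form a half-line. Hence $\Gamma_Y\setminus\Gamma_0$ contains exactly one copy of each rare edge, and we give the edge the size of this copy. Define bin $y$ as $\Gamma_y\setminus\Gamma_{y-1}$. From (\ref{unused}) and $1\le b_y-b_{y-1}<2$ we obtain:

\stm{Bin property}{The total size of bin $y$ is at most $b_y-b_{y-1}$ and falls short of it by at most $3L^{-2}$. Every copy in it has position $b_y+O(1)$.}

\subsection{Number of states}
A counter value $y\le Y-2$ is used by $M\mu_y+O(1)$ columns, where $\mu_y=\lg(1+1/(B+y))$. The value $Y-1$ is used by $O(M/L)$ columns. The numbers $\mu_0,\dots,\mu_{Y-2}$ decrease and have sum at most 1. Changing a given binary digit of $y$ from one to zero is injective and increases $\mu_y$. So the values with a one in that digit have total weight at most $\frac12$. There are $K+1$ digits, and $LK=O(1/p)$, so
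\be |I|\le M(h+1)+\frac{M(K+1)}2+O(LK+MK/L)\le\frac{\ln L}{2p}+\frac Cp.\label{count}\ee

\subsection{Bound for $\Delta H$}
For $x$ in column $j$ put $w(x)=v(x)2^{-j/M}/Z$, where $Z\ge ML/2$ normalizes the sum to 1. This formula agrees on columns $0$ and $M$. All zero edges have the same inaccuracy $d=-\ln(1-p)-\theta=O(p^2)$. A rare edge with position $t$ in bin $y$ has $e^d=t/(B2^{j(y)/M})$, so $d=O(1/L)$ by (\ref{jy}) and the bin property. Code space is unused only where a bin enters, so
$$\sum_xw(x)(1-\kappa(x))\le3YL^{-2}/Z=O(p/L^2).$$
Let $P$ be the transition matrix of the state. Then
$$(w-wP)(x')=w(x')(1-\kappa(x'))+\sum_{(x,s):\,xs=x'}w(x)p_s\left(e^{d(x,s)}-1\right).$$
Together with (\ref{split}), these facts give
\be w\cdot D=O(p/L^2),\quad\ \|w-wP\|_1=O(p/L),\quad\ \max D-\min D=O(p/L).\label{three}\ee

It remains to replace $w$ by $\pi$. Let $x^*$ be the state of size $a_0$ in column 0. We show that it is reached quickly from every state.

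An edge in a bin $y\le L/2$ ends in a counter state. Further zeros lead to the only counter state of column $j(L/2)$, which has size $L/2$. After that they pass through states of size at least $L/2$. Since $a_1\le L/4$, they arrive at $x^*$ on entering column $M$.

A copy with position in $[1.1B,1.2B]$ lies in $\Gamma_{L/2}\setminus\Gamma_0$, because $0.2B\le4L/15$ and $L\ge L_0$. For each rare $s$, there are at least $cM$ columns all of whose $s$-edges have such a copy. A run of zeros visits every column within $M$ steps. So from any state, with probability at least $\sum_{s\ne0}p_s\cdot cM(1-p)^M\ge c$, the first rare symbol comes within $M$ steps and uses a bin $y\le L/2$. It is followed by $M$ zeros with probability $(1-p)^M\ge c$. Hence the hitting time $\tau\ge0$ of $x^*$ has mean $O(1/p)$ from every state. In particular $\pi$ is unique and $\pi(x^*)>0$.

We finish with a standard perturbation argument for Markov chains (compare \cite{sch}). For the chain $(X_t)$ started at $x$, let
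$$F(x)=\mathbb E\sum_{0\le t<\tau}\left(D(X_t)-\pi\cdot D\right).$$
By (\ref{three}), $F=O(1/L)$. The equation $F-PF=D-\pi\cdot D$ holds at $x\ne x^*$ by conditioning on the first step. It also holds at $x^*$, since both sides have mean zero under $\pi$. Therefore
$$w\cdot D-\pi\cdot D=(w-wP)\cdot F=O(p/L^2),$$
and (\ref{loss}) gives
\be \Delta H=O(p/L^2).\label{upper}\ee

Now let $N$ be as in Theorem 1. Take the largest power of two $L$ for which the right side of (\ref{count}) is at most $N$. Then $ce^{2pN}\le L\le e^{2pN}\le p^{\gamma-1}$. If $L\ge L_0$, then (\ref{upper}) gives $\Delta H^*(N)\le Cpe^{-4pN}$.

Otherwise $pN=O(1)$, and a loss of $O(p)$ is enough. For this we use a run-length cycle like those in \cite{duda,yi}, with $N_0=\lceil1/(2p)\rceil\le N$ states. A zero advances the state without output, except that the last state returns to the first and writes one bit. Every rare edge goes to the first state and writes $\lceil\lg(2N_0p/p_s)\rceil$ bits. This satisfies (\ref{kraft}). The last state has probability at most $1/N_0$, so $\Delta H\le1/N_0+p\lg(4N_0p)=O(p)$. \textbf{This proves the upper bound of Theorem 1.}

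\section{Lower bound for all stack coders}\label{lower}
Take any stack coder with at most $N$ states and $\Delta H\le p\delta^2$, where $0\le\delta\le1/32$. Restrict it to a closed irreducible set attaining its loss, so that $\pi>0$. Shorten words until every prefix code is complete, so that $\kappa\equiv1$. These changes do not increase the loss.

\subsection{Smoothing the stationary distribution}
We need weights for which $2^{-k(x,s)}w(xs)\approx p_sw(x)$. For $w=\pi$, Pinsker's inequality bounds the total error only by $O(\delta\sqrt p)$. This is too weak, as a single zero changes a weight by the fraction $p$. Averaging along runs of zeros will reduce the error to $O(\delta p)$.

For a word $\sigma$ of $j$ symbols, let $x\sigma$ be the state reached from $x$, let $k(x,\sigma)$ be the number of bits written, and let $p(\sigma)$ be the probability of $\sigma$. Define two measures on paths of length $j$:
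$$P_j(x,\sigma)=\pi(x)p(\sigma),\qquad Q_j(x,\sigma)=2^{-k(x,\sigma)}\pi(x\sigma).$$
Deleting the first step of a path maps $P_{j+1}$ to $P_j$ by stationarity. It maps $Q_{j+1}$ to $Q_j$ because $\kappa\equiv1$. In particular both are probability measures. Their Kullback--Leibler distance is $\sum P_j\ln(P_j/Q_j)=j\ln2\cdot\Delta H$. With $T=\lceil1/p\rceil$, Pinsker's inequality gives
$$\|P_j-Q_j\|_1\le\sqrt{2T\ln2\cdot\Delta H}\le2\delta\qquad(j\le T).$$
Put
$$w_j(x)=(1-p)^{-j}Q_j(x,0^j),\qquad w=\frac1T\sum_{j=0}^{T-1}w_j.$$
Since $(1-p)^{-T}\le8$, we have $\|w_j-\pi\|_1\le16\delta$ for $j\le T$. Hence $\|w-\pi\|_1\le16\delta$.

For zero edges, $2^{-k(x,0)}w_j(x0)=(1-p)w_{j+1}(x)$. The average telescopes, and $w_0=\pi$, so
$$\sum_x\left|2^{-k(x,0)}w(x0)-(1-p)w(x)\right|\le\|w_T-\pi\|_1/T\le16p\delta.$$
For rare edges,
$$2^{-k(x,s)}w_j(xs)-p_s\pi(x)=(1-p)^{-j}(Q_{j+1}-P_{j+1})(x,s0^j).$$
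Among paths of length $T$, the events ``the last $j+1$ steps are $(x,s0^j)$'' are disjoint for distinct triples $(j,x,s)$ with $j<T$ and $s\ne0$. So the absolute values of the right side, summed over all these triples, total at most $8\|P_T-Q_T\|_1\le16\delta$. Averaging over $j$ gives an error of at most $16p\delta$. Replacing $p_s\pi(x)$ by $p_sw(x)$ adds at most $16p\delta$. Finally $\sum_xw(x)\ge\frac12$, so normalizing $w$ at most doubles the errors.

\stm{Balance}{There is a positive probability vector $w$ with}
\be \sum_{x,s}\left|2^{-k(x,s)}w(xs)-p_sw(x)\right|\le96\,p\delta.\label{bal}\ee

\subsection{Uniformity of the fractional bit}
Assign to each state the interval $J_x=((1-p)w(x),w(x)]$, and let $r(m)$ be the number of these intervals containing $m>0$. With $\eta=-\ln(1-p)$,
\be \int_0^\infty r(m)\,dm=p,\qquad\int_0^\infty r(m)\frac{dm}m=|I|\,\eta\le N\eta.\label{r}\ee
Call a bounded measurable function $f$ on $(0,\infty)$ \emph{periodic} if $f(2m)=f(m)$. Write $\|f\|$ for its supremum norm and $\langle f\rangle=\frac1{\ln2}\int_1^2f(m)\frac{dm}m$ for its mean.

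For such $f$, the function $G(m)=\int_0^mf$ is Lipschitz with constant $\|f\|$ and satisfies $G(2m)=2G(m)$. Since $\kappa\equiv1$,
$$\sum_{x,s}G\left(2^{-k(x,s)}w(xs)\right)=\sum_xG(w(x)).$$
Apply (\ref{bal}) to the left side and separate the zero edges:
$$\int rf=\sum_x\big(G(w(x))-G((1-p)w(x))\big)=\sum_x\sum_{s\ne0}G(p_sw(x))+O(p\delta\|f\|).$$
Define the periodic functions
$$\bar f(m)=\frac{G(m)}m,\qquad Af(m)=\sum_{s\ne0}\frac{p_s}p\,\bar f(p_sm).$$
The double sum equals $\sum_x|J_x|\,Af(w(x))$. Almost everywhere $m\bar f'(m)=f(m)-\bar f(m)$, so $Af$ varies by at most $2\eta\|f\|$ on each $J_x$. The double sum is therefore $\int r\,Af+O(p^2\|f\|)$, and
\be \left|\int r\,(f-Af)\right|\le Cp(\delta+p)\|f\|.\label{fAf}\ee

The operator $A$ contracts functions of mean zero. Indeed, $G(m)=2(G(m)-G(m/2))$ gives
$$\bar f(m)=2\int_{1/2}^1f(tm)\,dt,$$
so $\langle Af\rangle=\langle\bar f\rangle=\langle f\rangle$. If this mean is zero, we may replace the weight $2$ in the integral by $2-1/t$. The new weight is nonnegative and has integral $1-\ln2$, so $\|Af\|\le(1-\ln2)\|f\|$.

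Given a periodic $\psi$, put $f=\sum_{i\ge0}A^i(\psi-\langle\psi\rangle)$. Then $\|f\|\le2\|\psi\|/\ln2$ and $f-Af=\psi-\langle\psi\rangle$. Substitute this in (\ref{fAf}) and use (\ref{r}).

\stm{Uniformity}{For every periodic $\psi$,}
\be \left|\int r\psi-p\langle\psi\rangle\right|\le Cp(\delta+p)\|\psi\|.\label{unif}\ee

\subsection{Counting binary digits}
We now use the fact that $r$ takes integer values. For $m\in[1,2)$ let
$$\nu(m)=\sum_{i\in\mathbb Z}r(2^im),\qquad z(m)=\sum_{i\in\mathbb Z}2^ir(2^im),\qquad y(m)=\frac p{m\ln2}.$$
Thus $z$ is a sum of $\nu$ powers of two. The expression inside the absolute value in (\ref{unif}) is $\int_1^2(z-y)\psi\,dm$. Choose $\psi$ to be the sign of $z-y$, and draw $m$ with density $1/(m\ln2)$. By (\ref{r}) and (\ref{unif}),
$$\mathbb E\,\nu\le\frac{N\eta}{\ln2},\qquad\mathbb E\,|z/y-1|\le\beta:=C(\delta+p).$$

Multiply $y$ and $z$ by the power of two that puts $y$ in $[1,2)$. Since $\lg y$ is uniform modulo 1, the new $y$ has density $1/(y\ln2)$, and $\mathbb E|z-y|\le2\beta$. Let $y_i,z_i$ be the $i$-th binary digits after the point, using terminating expansions when they exist. Adding a power of two increases the number of ones by at most one, so $\sum_iz_i\le\nu$.

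Translation by $2^{-i}$ maps $\{y_i=0\}$ onto $\{y_i=1\}$ and multiplies the density by at least $1-2^{-i}$. Hence $\Pr(y_i=1)\ge\frac12-2^{-i}$. If $y_i\ne z_i$, a multiple of $2^{-i}$ lies between $y$ and $z$. So for every $t>0$,
$$\Pr(y_i\ne z_i)\le\Pr\big(\mathrm{dist}(y,2^{-i}\mathbb Z)\le t\big)+\Pr(|z-y|>t)\le C2^it+2\beta/t.$$
Taking $t=\sqrt{\beta2^{-i}}$ and summing over the digits gives
$$\frac{N\eta}{\ln2}\ge\sum_{1\le i\le\lg(1/\beta)}\left(\frac12-2^{-i}-C\sqrt{2^i\beta}\right)\ge\frac12\lg\frac1\beta-C.$$
That is, $\delta+p\ge c(1-p)^{2N}$. For $\delta>1/32$ this inequality is trivial, so we have:

\stm{Lower bound}{For all $p\le\frac12$ and all $N\ge1$,}
\be \sqrt{\Delta H^*(N)/p}+p\ge c\,(1-p)^{2N}.\label{low}\ee

In the range of Theorem 1, $Np^2$ is bounded, so $(1-p)^{2N}\ge ce^{-2pN}\ge cp^{1-2\gamma}$. For small $p$ the term $p$ on the left is at most half of the right side. \textbf{This proves the lower bound of Theorem 1.}

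\section{Tabled ANS and larger automata}\label{limits}
\subsection{States entered by rare symbols}
Suppose the rare edges of a stack coder end in at most $R$ states. Keep the assumptions and notation of Section \ref{lower}; the reductions made there do not increase $R$. Let $\rho(m)$ be the distance, modulo $\ln2$, from $\ln m$ to the nearest of the numbers $\ln w(x')$ for these states $x'$. They cut the circle into at most $R$ arcs, so $\langle\rho\rangle\ge\ln(2)/(4R)$ by the Cauchy--Schwarz inequality.

The function $m\rho(m)$ is Lipschitz with constant 2 and vanishes at $2^{-k(x,s)}w(xs)$ for every rare edge. Put $\psi(m)=\sum_{s\ne0}(p_s/p)\rho(p_sm)$. By (\ref{bal}),
$$\sum_x|J_x|\,\psi(w(x))=\sum_x\sum_{s\ne0}p_sw(x)\,\rho(p_sw(x))\le Cp\delta.$$
Since $\psi$ varies by at most $\eta$ on each $J_x$, the left side is $\int r\psi+O(p^2)$. By (\ref{unif}) this is $p\langle\rho\rangle+O(p(\delta+p))$. Therefore
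\be \delta+p\ge c/R.\label{entries}\ee
In particular, run-length automata with $R=1$ lose at least $cp$ for small $p$, however many states they have.

\subsection{Bound for every symbol distribution}
In tANS with binary output, $I=\{N,\dots,2N-1\}$, and symbol $s$ labels $l_s\ge1$ of the states. To encode $s$, the coder writes the $k$ lowest bits of $x$, with $k$ chosen so that $y=\lfloor x/2^k\rfloor\in\{l_s,\dots,2l_s-1\}$. It then moves to the $(y-l_s+1)$-th state labelled $s$. So we may take $R=N-l_0$.

Since $x+1\le2^k(y+1)$, we have
$$k+\lg((xs)+1)-\lg(x+1)\ge\lg\frac{(xs)+1}{y+1}.$$
For $s=0$, the new state is at least $y+R$, and $y+1\le2N$. The right side is then at least $\lg(1+R/(2N))\ge R/(2N)$. For rare $s$ it is at least $\lg(N/(2l_s))$. Average under a stationary distribution and subtract the entropy. Using $(1-p)\lg\frac1{1-p}\le p\lg e$ and the log-sum inequality, we get
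$$\Delta H\ge\frac R{4N}-p\lg e+\sum_{s\ne0}p_s\lg\frac{Np_s}{2l_s}\ge p\left(\frac a4-\lg(2ea)\right),\qquad a=\frac R{pN}.$$
The last bracket exceeds 1 for $a\ge40$. So if $\Delta H\le p\delta^2$ with $\delta\le1/32$, then $R<40pN$, and (\ref{entries}) becomes
\be \delta+p\ge\frac c{pN}.\label{tans}\ee
For $N$ at most a small multiple of $p^{-2}$, this gives $\Delta H\ge c/(pN^2)$. If instead $\Delta H>p/32^2$, the same bound follows from $pN\ge\frac12$. \textbf{This proves Theorem 2.} The table in the introduction follows by solving the upper bound of Theorem 1 (with a smaller $\gamma$), (\ref{low}) and (\ref{tans}) for $N$.

\subsection{Where the exponential law ends}
Given $N$, take $2N$ rare symbols with probabilities proportional to $2^{i/(2N)}$, for $0\le i<2N$. Each has probability at least $p/(4N)$. Consider an irreducible stack coder with at most $N$ states, and use $w=\pi$ in (\ref{loss}) and (\ref{split}).

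For a fixed $x$, the $2N$ numbers $\ln(p_s\pi(x))$ are equally spaced modulo $\ln2$. Each number $\ln\pi(x')$ is at distance less than $\ln(2)/(4N)$ from at most one of them. So at least $N$ rare edges from $x$ have $|d|\ge\ln(2)/(4N)$, and hence $\varphi(d)\ge c/N^2$. For this source,
$$\Delta H^*(N)\ge c\,p/N^2.$$
At $N=\lfloor(\frac12+\gamma)p^{-1}\ln\frac1p\rfloor$, the ratio of this bound to $pe^{-4pN}$ is of order $p^{-4\gamma}/\ln^2(1/p)$, which tends to infinity as $p\to0$. \textbf{This completes the proof of Theorem 1.}

\section{Conclusions}
For sources with a dominant symbol, tANS is not an optimal entropy coding automaton. For small $p$, and within the range of Theorem 1:
\begin{itemize}
\item the size of tANS must grow at least like $1/(p\sqrt\varepsilon)$ as the loss $\varepsilon$ per rare symbol becomes small,
\item for the counter, about $\ln(2)/(2p)$ additional states divide the bound on the loss by four,
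\item no stack coder of the same size improves on that bound by more than a constant factor.
\end{itemize}
The result has these limitations:
\begin{itemize}
\item We count states. For a binary source the transitions and decoding trees take $O(N)$ table entries, but for $n$ symbols there are $nN$ edges.
\item In the columns where a bin enters, the decoder reads a prefix code rather than a block of known length.
\item The constants have not been optimized, and we make no claim about speed or about gains at practical values of $p$.
\end{itemize}

The main remaining question is whether the lower bound holds for all lossless finite-state encoders, including those decoded forwards with a delay, such as quasi arithmetic coding. Our proof uses the Kraft inequality at each state, which these coders need not satisfy. It would also be interesting to find the optimal loss, uniformly in $p$, once $pN$ exceeds $\frac12\ln\frac1p$.

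\end{document}
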